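# EXACT FINITE-DIMENSIONAL REDUCTION OF STATIONARY HAMILTON–JACOBI EQUATIONS FOR PARABOLIC SYSTEMS WITH DISTRIBUTED CONTROL AND SPECTRAL GAPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Undiscounted control problems are considered for semilinear parabolic equations with a fully distributed control and a quadratic control cost. The nonlinearity is bounded, and both it and the state cost have bounded derivatives of orders one to three. No convexity or smallness is assumed.

If the linear part is self-adjoint and has arbitrarily large spectral gaps, then an arbitrarily small $C^{1,1}$ correction makes a Galerkin approximation of the Hamilton–Jacobi equation exact. Restriction to the Galerkin space is a bijection between the Lipschitz stationary solutions of the two equations, differentiable or not, and the two evolutions agree up to an error that is exponentially small in the horizon. Moreover, the optimal regimes obey an ordinary differential equation. For this last property the gap condition is sharp: whenever it fails, there are smooth nonlocal data whose optimal regimes contain a Hilbert cube.

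**Key words.** optimal control, Hamilton–Jacobi equations, viscosity solutions, inertial manifolds, model reduction

**AMS subject classifications.** 49L25, 49K27, 35B42, 35R15

## 1. Introduction and setting of the problem

Let $X$ be an infinite-dimensional real Hilbert space, and let $\Lambda$ be a positive self-adjoint operator in $X$ with compact inverse. Our notation is as follows.

(i) $0<\lambda_1\le\lambda_2\le\cdots$ are the eigenvalues of $\Lambda$, and $e_1,e_2,\dots$ are orthonormal eigenvectors. $P_k$ is the orthogonal projection onto $X_k=\operatorname{span}\{e_1,\dots,e_k\}$, and $Q_k=I-P_k$.

(ii) $|x|_\alpha=|\Lambda^\alpha x|$, and $\mathbb X=X\times X$. The supremum norm of a function on $X$ is $\|\cdot\|_\infty$. "Lipschitz" always means globally Lipschitz.

For a Lipschitz function $\varphi$ on $X$, consider the value function

$$T_t\varphi(x)=\inf\Big\{\int_0^t\big[g(y(s))+\tfrac12|u(s)|^2\big]ds+\varphi(y(t));\ u\in L^2(0,t;X)\Big\},\tag{1.1}$$

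where $y$ is the mild solution of

$$y'=-\Lambda y+F(y)+u,\qquad y(0)=x.\tag{1.2}$$

The problem with infinite horizon and no discount leads to the equation

$$c+\tfrac12|DV(x)|^2+\langle\Lambda x-F(x),DV(x)\rangle-g(x)=0,\qquad x\in X,\tag{1.3}$$

in which the constant $c$ is the least average cost.

**Definition 1.1.** A *solution* of (1.3) is a Lipschitz function $V$ such that $T_tV=V+ct$ for all $t\ge0$. A pair $(y,u)$ satisfying the state equation on an interval is *calibrated* by $V$ if

$$V(y(s))-V(y(t))=\int_s^t\big[g(y)+\tfrac12|u|^2-c\big]$$

for all $s<t$ in that interval. An *optimal regime* is a pair that is calibrated on $\mathbb R$ by some solution and has $y$ bounded.

We use the following hypotheses.

**(G)** $\limsup_{k\to\infty}(\lambda_{k+1}-\lambda_k)=\infty$.

**(D)** One of the following holds.

(i) $F:X\to X$ and $g:X\to\mathbb R$ are of class $C^3$, their derivatives of orders $1,2,3$ are bounded, and $F$ is bounded. In this case we set $\alpha=0$.

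(ii) $X=L^2(\Omega;\mathbb R^m)$, where $\Omega$ has finite measure, and $D(\Lambda^\alpha)$ is continuously embedded in $L^\infty$ for some $\alpha\in(0,1)$. Moreover, $F(y)=f(\cdot,y(\cdot))$ and $g(y)=\int_\Omega k(\omega,y(\omega))\,d\omega$. The functions $f,k$ are measurable in $\omega$ and $C^3$ in $y$, their $y$-derivatives of orders $1,2,3$ are bounded, and $f$ and $k(\cdot,0)$ are bounded.

Cannarsa and Da Prato [3] studied (1.3) with $c=0$, for more general control operators and costs. For stabilizable systems with $g\ge0$, they obtained the infinite horizon value function as $\lim_{t\to\infty}T_t0$, showed that it solves the equation, and derived a feedback formula. By [3, Prop. 2.1], Definition 1.1 is their notion of generalized viscosity solution whenever both apply. They also pointed out the lack of a direct theory for the closed loop system [3, Remark 4.7].

The question studied here is whether (1.3) really depends on infinitely many variables. For the uncontrolled equation, (G) yields an inertial manifold, and the long-time dynamics is exactly that of an ordinary differential equation [9], [19]. That theory does not apply to the optimal closed loop, because the feedback $-DV$ acts on all modes and is in general discontinuous.

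Finite-dimensional versions of (1.3) have therefore been used as approximations; see [5], [6], [13], and [12] for the approximation of nonsmooth value functions. Exact reductions are known for certain nonoptimal feedbacks [17], and for smooth solutions of singularly perturbed problems in finite dimensions [10]. Mielke [14], [15] reduced Hamiltonian systems and elliptic problems in cylinders to invariant manifolds. Such a reduction describes extremals, but does not tell which of them are global minimizers, and this is what a viscosity solution decides.

In this paper we show that, under (G) and (D), there are an integer $M$ and a function $\mathcal E$, arbitrarily small in $C^{1,1}$, such that (1.3) is equivalent to

$$c+\tfrac12|DU(\xi)|^2+\langle\Lambda\xi-F(\xi),DU(\xi)\rangle-g(\xi)+\mathcal E(\xi,DU(\xi))=0,\qquad \xi\in X_M.\tag{1.4}$$

Without $\mathcal E$ this is the Galerkin equation, and with $\mathcal E$ its Hamiltonian is still uniformly convex. The map $V\mapsto V|_{X_M}$ is a bijection from the solutions of (1.3) onto the Lipschitz viscosity solutions of (1.4). Its inverse is given by a variational problem in dimension $M$ (Theorem 5.2). The same $\mathcal E$ governs $T_t\varphi$ for every Lipschitz $\varphi$, up to an error that decays at a prescribed exponential rate (Theorem 5.1). To our knowledge, this is the first exact reduction of an infinite-dimensional Hamilton–Jacobi equation of this type that remains valid across singularities.

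Under the same hypotheses, the optimal regimes solve a finite-dimensional Lipschitz differential equation (Theorem 5.3). In §6 we prove that this is false for suitable data satisfying (D)(i), for *every* $\Lambda$ that violates (G). By contrast, the attractor of the uncontrolled equation has finite dimension regardless of the gaps [19]. Applications are given in §7.

The proof uses two gaps. The first gives an invariant manifold $\mathcal W$ of the optimality system, which attracts the gradients of all value functions. With the second, much larger gap, we change the velocity along rapidly decaying directions tangent to $\mathcal W$, so that the high modes of the state decouple. The new vector field is again Hamiltonian, for a convex Hamiltonian that equals the old one on $\mathcal W$. We then show that two such Hamiltonians have the same stationary solutions.

The combination of a second gap with Whitney's extension theorem is borrowed from Kostianko and Zelik [11], who used it to smooth inertial manifolds. We do not treat localized controls, and we make no claim about the numerical cost of evaluating $\mathcal E$.

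## 2. Preliminaries

We shall compare four Hamiltonians, all in the following class.

**Definition 2.1.** Let $\pi$ be the identity or one of the $P_k$, and let $a>0$. A function $H\in C^1(\mathbb X)$ is *admissible*, with projection $\pi$ and constant $a$, if $H(y,p)=H(y,\pi p)$, the function $p\mapsto H(y,p)-\frac18|\pi p|^2$ is convex,

$$|\partial_pH(y,p)-\pi p|\le a,\qquad|\partial_yH(y,p)|\le a(1+|\pi p|),\tag{2.1}$$

and, for some $C$,

$$\begin{aligned}|\partial_pH(y+\zeta,p)-\partial_pH(y,p)|&\le C|\zeta|,\\ |\partial_yH(y+\zeta,p)-\partial_yH(y,p)|&\le C(1+|p|)|\zeta|_\alpha.\end{aligned}\tag{2.2}$$

For such an $H$ and $v\in\pi X$, set $L(y,v)=\max_{q\in\pi X}\{-\langle v,q\rangle-H(y,q)\}$ and

$$T^H_t\varphi(x)=\inf\Big\{\int_0^tL(y,v)\,ds+\varphi(y(t));\ y'=-\Lambda y+v,\ y(0)=x,\ v\in L^2(0,t;\pi X)\Big\}.$$

This semigroup is monotone and commutes with infima and with the addition of constants. Hence it does not increase uniform distances. Under (D), the Hamiltonian

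$$H_0(y,p)=\tfrac12|p|^2-\langle F(y),p\rangle-g(y)$$

is admissible, and the substitution $v=F(y)+u$ gives $T^{H_0}=T$.

The maximizer $q$ in the definition of $L$ is determined by $v=-\partial_pH(y,q)$. It depends continuously on $(y,v)$, and $|q|\le|v|+a$. Therefore

$$\begin{gathered}\tfrac14|v|^2-a^2\le L(y,v)+H(y,0)\le|v|^2+a^2,\\ |L(y+\zeta,v)-L(y,v)|\le a(1+a+|v|)|\zeta|.\end{gathered}\tag{2.3}$$

For $\hat v\in\pi X$, uniform convexity gives

$$L(y+\zeta,v+\hat v)\le-\langle v+\hat v,q\rangle-H(y+\zeta,q)+2|v+\hat v+\partial_pH(y+\zeta,q)|^2.$$

So, by (2.2),

$$L(y+\zeta,v+\hat v)-L(y,v)\le-\langle\partial_yH(y,q),\zeta\rangle-\langle q,\hat v\rangle+C\big[(1+|q|)|\zeta|_\alpha|\zeta|+|\hat v|^2\big].\tag{2.4}$$

An *extremal* of $H$ is a continuous solution $w=(y,p)$ of

$$y'=-\Lambda y-\partial_pH(y,p),\qquad p'=\Lambda p+\partial_yH(y,p).\tag{2.5}$$

Equations of this kind are understood coefficientwise in the basis $(e_k)$. This is equivalent to the mild formulation, forward for $y$ and backward for $p$. Projecting onto $X_k$ and letting $k\to\infty$, we see that

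$$\zeta'=-\Lambda\zeta+\hat v,\quad p'=\Lambda p+r\quad\Longrightarrow\quad\frac d{dt}\langle p,\zeta\rangle=\langle r,\zeta\rangle+\langle p,\hat v\rangle.\tag{2.6}$$

We call a Lipschitz function $\varphi$ *regular* if, for some $C$, every $x$ admits a vector $p$, called a *slope* at $x$, such that

$$\varphi(x+\xi)\le\varphi(x)+\langle p,\xi\rangle+C|\xi|^2\qquad\forall\xi\in X.$$

By inf-convolution, every $K$-Lipschitz function is a uniform limit of regular $K$-Lipschitz functions.

**Proposition 2.2.** *Let $H$ be admissible and $\varphi$ be $K$-Lipschitz. The infimum $T^H_t\varphi(x)$ is attained, and every minimizing state is the first component of an extremal with*

$$|p(t)|\le K,\qquad 1+|p(s)|\le(K+1)e^{a(t-s)}.\tag{2.7}$$

*If $\varphi$ is regular, then $p(t)$ may be taken to be any slope of $\varphi$ at $y(t)$. In that case $T_t^H\varphi$ is regular, with constants bounded for bounded $t$, and $p(0)$ is a slope of it at $x$.*

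*Proof.* The map $v\mapsto y$ is compact from $L^2$ to $C([0,t];X)$. Existence thus follows from (2.3) and the convexity of $L$ in $v$.

Let $(y,v)$ be a minimizer, with associated maximizers $q(s)$. For bounded $\hat v$ with values in $\pi X$, let $\zeta'=-\Lambda\zeta+\hat v$, $\zeta(0)=0$, and set

$$I(\hat v)=\int_0^t\big[\langle\partial_yH(y,q),\zeta\rangle+\langle q,\hat v\rangle\big]ds.$$

Since $\alpha<1$, $|\zeta|_\alpha$ is bounded. Applying (2.4) to small multiples of $\pm\hat v$, we obtain $|I(\hat v)|\le K|\zeta(t)|$. Hence $I(\hat v)=\langle p^*,\zeta(t)\rangle$ for some $p^*$ with $|p^*|\le K$. If $\varphi$ is regular, the same variations give this identity for every slope $p^*$ at $y(t)$.

Solve $p'=\Lambda p+\partial_yH(y,q)$, $p(t)=p^*$. By (2.6), $q=\pi p$ a.e., which proves (2.5). Gronwall's lemma gives (2.7).

Finally, for regular $\varphi$, use (2.4) and (2.6) with $\hat v=0$ and $\zeta=e^{-s\Lambda}\xi$. Since $|\zeta(s)|_\alpha\le Cs^{-\alpha}|\xi|$, we find

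$$T^H_t\varphi(x+\xi)\le T^H_t\varphi(x)+\langle p(0),\xi\rangle+C|\xi|^2,$$

with $C$ independent of $x$. Subdividing segments shows that a bound for $|p(0)|$, valid for all $x$, is a Lipschitz constant for $T_t^H\varphi$. □

We call the extremals given by this proposition *optimal*.

**Lemma 2.3.** *There is $r_0=r_0(a,\lambda_1,\alpha)$ with the following property. For each $K$ there is $t_K$ such that every optimal extremal with $K$-Lipschitz terminal cost and horizon $t\ge t_K$ satisfies*

$$p(0)\in\mathcal B:=\{p;\ |p|_\alpha\le r_0\}.$$

*Consequently, for all horizons, $|p|$ and the Lipschitz constant of $T^H_t\varphi$ are bounded in terms of $K,a,\lambda_1,\alpha$.*

*Proof.* In this proof $C$ depends only on $a,\lambda_1,\alpha$. Write $y=e^{-s\Lambda}x+z$, so that $z'+\Lambda z=v$ and $z(0)=0$. Then

$$\int_0^\tau|v|^2\ge\int_0^\tau|\Lambda z|^2+|z(\tau)|_{1/2}^2.$$

By (2.3),

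$$\begin{aligned}D(\tau)&:=\int_0^\tau\big[L(y,v)+H(e^{-s\Lambda}x,0)\big]ds\\&\ge\tfrac18\int_0^\tau|v|^2+\tfrac18|z(\tau)|^2_{1/2}+\int_0^\tau\big(\tfrac18|\Lambda z|^2-a^2-a|z|\big).\end{aligned}\tag{2.8}$$

The last integrand is at least $-C$. Choose $R=R(a,\lambda_1)$ so that it is at least $a^2+1$ when $|z|_{1/2}\ge R$.

Comparison with $v=0$ gives $D(t)\le a^2t+K|z(t)|$. If $|z|_{1/2}>R$ on $[1,t]$, this and (2.8) force $t\le t_0:=C(1+K^2)$, where we take $C\ge1$.

Let $t>t_0$, and let $\tau\ge1$ be the first time at which $|z(\tau)|_{1/2}\le R$. On $[0,\tau]$ replace $z$ by $(s-\tau+1)_+e^{-(\tau-s)\Lambda}z(\tau)$. The endpoints are unchanged, and the new control has $L^2$ norm at most $C$. Thus $D(\tau)\le a^2\tau+C$, and (2.8) yields $\int_0^1|v|^2\le C$.

The same argument applies on $[j,t]$ for every integer $0\le j<t-t_0$. By (2.1), $\int_j^{j+1}|\partial_yH|\le C$ for these $j$. Variation of constants and (2.7) now give, for large $t$,

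$$|p(s)|\le C+(K+1)e^{at_0}e^{-\lambda_1(t-t_0-1)}\le C+1,\qquad0\le s\le1.$$

Since $\|\Lambda^\alpha e^{-s\Lambda}\|\le Cs^{-\alpha}$, it follows that $|p(0)|_\alpha\le r_0$. The last assertion follows from (2.7), Proposition 2.2, and approximation by regular functions. □

The next result follows by a standard argument of weak KAM theory (cf. [8], [4]).

**Proposition 2.4.** *Assume (D). Equation (1.3) has a solution for exactly one $c$, and $T_t0(0)-ct$ is bounded.*

*Proof.* Put $m(t)=T_t0(0)$. By Lemma 2.3, optimal states starting at $0$ with $K$-Lipschitz terminal cost stay in a fixed ball. Hence

$$|T_t\varphi(0)-\varphi(0)-m(t)|\le C_K.$$

Taking $\varphi=T_s0$ gives $|m(t+s)-m(t)-m(s)|\le C$, so $m(t)-ct$ is bounded for some $c$. Taking $\varphi=V$ shows that no other constant admits a solution.

The functions $V_\tau=\inf_{t\ge\tau}(T_t0-ct)$ are uniformly Lipschitz and satisfy $T_sV_\tau=V_{\tau+s}+cs$. They increase, uniformly on compact sets, to a function $V$. For fixed $s$ and $x$, the endpoints of the corresponding optimal states lie in a compact set. Therefore $T_sV=V+cs$. □

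The following lemma passes from extremals to value functions. It only requires two Hamiltonians to be close near one selection of slopes.

**Lemma 2.5.** *Let $H,\bar H$ be admissible and $\varphi$ be regular. For each $t,x$, let $p_t(x)$ be a slope of $T^H_t\varphi$ at $x$ provided by Proposition 2.2. Let $\beta$ be continuous on $[t_1,t_2]$. Suppose that, for $t\in[t_1,t_2]$ and $0<\tau\le1$, every extremal $w$ of $H$ or of $\bar H$ on $[0,\tau]$ that ends at a point $(x,p_t(x))$ satisfies*

$$|H(w(s))-\bar H(w(s))|\le\beta(t)+C\tau,\qquad 0\le s\le\tau.$$

*Then*

$$\|T^H_{t_2}\varphi-T^{\bar H}_{t_2-t_1}T^H_{t_1}\varphi\|_\infty\le\int_{t_1}^{t_2}\beta(t)\,dt.$$

*Proof.* Put $\psi=T^H_t\varphi$, and let $(H^1,H^2)$ be the pair $(H,\bar H)$ in either order. Take an optimal extremal $w=(y,p)$ for $T^{H^1}_\tau\psi(x)$ with $p(\tau)=p_t(y(\tau))$. Set $v^i=-\partial_pH^i(w)$, so that

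$$L^i(y,v^i)=-\langle p,v^i\rangle-H^i(w),\qquad i=1,2.$$

Let $y+\zeta$ be the state issued from $x$ with control $v^2$. The functions $p,v^1,v^2$ are bounded uniformly in $x,t,\tau$, so $|\zeta|\le C\tau$. By regularity and (2.6),

$$\psi(y(\tau)+\zeta(\tau))-\psi(y(\tau))\le\int_0^\tau\langle p,v^2-v^1\rangle\,ds+C\tau^2.$$

Together with (2.3), this gives

$$T^{H^2}_\tau\psi(x)-T^{H^1}_\tau\psi(x)\le\int_0^\tau(H^1-H^2)(w)\,ds+C\tau^2\le\tau\beta(t)+C\tau^2.$$

Thus $\|T^H_\tau\psi-T^{\bar H}_\tau\psi\|_\infty\le\tau\beta(t)+C\tau^2$. Divide $[t_1,t_2]$ into steps of length $\tau$. Since $T^{\bar H}$ is nonexpansive, the errors of the steps add. Letting $\tau\to0$ completes the proof. □

**Definition 2.6.** We write $H\sim_\kappa\bar H$ if, for every $K$, there are $C_K$ and $t_K$ such that

$$\|T^H_{t+s}\varphi-T^{\bar H}_sT^H_t\varphi\|_\infty+\|T^{\bar H}_{t+s}\varphi-T^H_sT^{\bar H}_t\varphi\|_\infty\le C_Ke^{-\kappa t}$$

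for all $K$-Lipschitz $\varphi$, all $t\ge t_K$, and all $s\ge0$.

It suffices to check this inequality for regular $\varphi$.

**Lemma 2.7.** (i) *If three admissible Hamiltonians satisfy $H\sim_\kappa\bar H\sim_\kappa\hat H$, then $H\sim_{\kappa/2}\hat H$.*

(ii) *If $H,\bar H$ are admissible with the same $\pi$ and $a$, and agree on $X\times\mathcal B$, then $H\sim_\kappa\bar H$ for every $\kappa$.*

*Proof.* (i) The functions $\psi=T^H_{t/2}\varphi$ are uniformly Lipschitz. Up to errors $O(e^{-\kappa t/2})$,

$$T^H_{t+s}\varphi\approx T^{\bar H}_{t/2+s}\psi\approx T^{\hat H}_sT^{\bar H}_{t/2}\psi\approx T^{\hat H}_sT^H_t\varphi.$$

The other estimate is symmetric.

(ii) For $t\ge t_K$ we have $p_t(x)\in\mathcal B$. Along the extremals in Lemma 2.5, $p(s)=e^{-(\tau-s)\Lambda}p_t(x)+O(\tau)$, and the first term lies in $\mathcal B$. Since $H-\bar H$ is $2a$-Lipschitz in $p$, that lemma applies with $\beta=0$. □

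**Lemma 2.8.** *Assume (D). There are constants $a,\ell>1$ and a Hamiltonian $H_1$ with the following properties.*

(i) *$H_0$ and $H_1$ are admissible with $\pi=I$ and constant $a-1$. The function $H_1(y,p)-\frac14|p|^2$ is convex in $p$, and $\partial_yH_1$ is bounded.*

(ii) *$H_1=H_0$ and $\nabla H_1=\nabla H_0$ on $X\times\mathcal B$, where $\mathcal B$ corresponds to the constant $a$.*

(iii) *$\nabla H_1$ has a symmetric Gâteaux derivative $S(w)$, strongly continuous in $w$, and*

$$\|S(w)\|\le\ell-1,\qquad\|S(\bar w)-S(w)\|\le C|\bar w-w|_\alpha.\tag{2.9}$$

*Proof.* Let $\chi:\mathbb R\to[0,1]$ be smooth, compactly supported, and equal to $1$ on $[0,1]$. Set $\rho(p)=\chi(|p|^2/R^2)p$, acting on $X$ in case (D)(i) and pointwise in case (D)(ii). Define

$$H_1(y,p)=\tfrac12|p|^2-\langle F(y),\rho(p)\rangle-g(y).$$

We have $|\rho(p)|\le|p|$, $|D\rho|\le C$, and $|D^2\rho|\le C/R$, pointwise in the second case. So $a$ can be fixed independently of $R$, and then (i) and (ii) hold for large $R$. In case (D)(ii) we use here that $\mathcal B$ is bounded in $L^\infty$.

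Property (iii) is immediate in case (D)(i). In case (D)(ii), $S(w)$ is multiplication by the Hessian matrix of an integrand with bounded second and third derivatives. So (iii) follows from dominated convergence and the embedding of $D(\Lambda^\alpha)$ in $L^\infty$. □

From now on $a$, $\ell$, $\mathcal B$, and $H_1$ are fixed.

## 3. The slow manifold

This section is an application of the classical Lyapunov–Perron method. Set $\mathcal A(y,p)=(-\Lambda y,\Lambda p)$ and $J(y,p)=(-p,y)$. Then (2.5) reads $w'=\mathcal Aw+J\nabla H(w)$.

Let $\nu\in\mathbb R$ be at distance $\theta>0$ from the spectrum of $\mathcal A$. Denote by $\Pi^-_\nu,\Pi^+_\nu$ the spectral projections below and above $\nu$. Put $\|f\|_\nu=\sup_{t\ge0}e^{-\nu t}|f(t)|$ and

$$\mathcal K_\nu f(t)=\int_0^te^{(t-s)\mathcal A}\Pi_\nu^-f(s)\,ds-\int_t^\infty e^{(t-s)\mathcal A}\Pi_\nu^+f(s)\,ds.$$

Then

$$\|\mathcal K_\nu f\|_\nu\le\frac2\theta\|f\|_\nu,\qquad|\mathcal K_\nu f(0)|\le\frac1\theta\|f\|_\nu,\qquad\|\mathcal K_\nu f\|_\nu\le\int_0^\infty e^{-\nu t}|f|\,dt.\tag{3.1}$$

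If $\|w\|_\nu$ and $\|f\|_\nu$ are finite, the equation $w'=\mathcal Aw+f$ is equivalent to $w=e^{t\mathcal A}\Pi_\nu^-w(0)+\mathcal K_\nu f$.

Using (G), fix $N$ with

$$\lambda_{N+1}-\lambda_N\ge8\ell,\qquad\text{and set}\quad\gamma=\tfrac12(\lambda_N+\lambda_{N+1}).\tag{3.2}$$

The number $\gamma$ can be made as large as we wish. Note that $\Pi^-_\gamma(y,p)=(y,P_Np)$. A function on $[0,\infty)$ is called *slow* if $\|w\|_\gamma<\infty$.

**Proposition 3.1.** *Let $\Phi:\mathbb X\to\mathbb X$ be $\ell$-Lipschitz. For each $z\in X\times X_N$, the equation $w'=\mathcal Aw+\Phi(w)$ has a unique slow solution $w_z$ with $\Pi_\gamma^-w_z(0)=z$. Moreover,*

$$\|w_{\bar z}-w_z\|_\gamma\le2|\bar z-z|.\tag{3.3}$$

*The values of the slow solutions form a graph*

$$\mathcal W=\{(y,p);\ Q_Np=\Psi(y,P_Np)\},$$

*where $\Psi$ is $\frac12$-Lipschitz. With $d(y,p)=|Q_Np-\Psi(y,P_Np)|$, every solution on an interval $[0,t]$ satisfies*

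$$d(w(0))\le2e^{-\gamma t}d(w(t)).\tag{3.4}$$

*Proof.* By (3.1) and (3.2), the map $w\mapsto e^{s\mathcal A}z+\mathcal K_\gamma\Phi(w)$ is a $\frac12$-contraction for $\|\cdot\|_\gamma$. This gives $w_z$ and (3.3). Define $\Psi$ by $w_z(0)=z+(0,\Psi(z))$. Its Lipschitz constant is at most $2\ell/\theta\le\frac12$. Forward translates of slow solutions are slow, so these solutions remain on the graph.

To prove (3.4), continue $w$ after time $t$ by the slow solution with data $\Pi^-_\gamma w(t)$. The resulting function has a jump $j\in\Pi_\gamma^+\mathbb X$ with $|j|=d(w(t))$. It satisfies the fixed point equation for $z=\Pi^-_\gamma w(0)$, with the additional term $-\mathbf 1_{s<t}\,e^{(s-t)\mathcal A}j$. This term has norm at most $e^{-\gamma t}|j|$. Hence $\|w-w_z\|_\gamma\le2e^{-\gamma t}|j|$. □

In what follows $\mathcal W$, $\Psi$, and $d$ refer to $\Phi_1=J\nabla H_1$. For $w\in\mathcal W$ we denote by $w(t)$ the slow extremal issued from $w$. If $k\ge N$ and $w=(y,p)\in\mathcal W$, then

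$$Q_kp=-\int_0^\infty e^{-t\Lambda}Q_k\,\partial_yH_1(w(t))\,dt.\tag{3.5}$$

In particular, $\Psi$ is bounded.

## 4. Construction of the corrector

Keep $N$ fixed, and let $M>N$ tend to infinity along a sequence for which

$$\Theta:=\tfrac14(\lambda_{M+1}-\lambda_M)\to\infty.$$

Write $P=P_M$, $Q=Q_M$, and $\Pi(y,p)=(y,Pp)$. In this section $C$ is independent of $M$, and $o(1)$ refers to this limit. All estimates are uniform with respect to $w,\bar w\in\mathcal W$. We put $\delta=\bar w-w$ and $\delta(t)=\bar w(t)-w(t)$.

**Lemma 4.1.** *For $w=(y,p)$ and $\bar w$ in $\mathcal W$,*

$$|\delta(t)|\le2e^{\gamma t}|\delta|,\qquad|\delta(t)|_\alpha\le C(1+t^{-\alpha})e^{\gamma t}|\delta|,\tag{4.1}$$

$$|Qp|+|Qp|_\alpha=o(1),\qquad|\delta-\Pi\delta|\le o(1)|\delta|.\tag{4.2}$$

*Proof.* The first inequality follows from (3.3). For the second, apply variation of constants to the first component of $\delta(\cdot)$ on $[(t-1)_+,t]$ and to the second component on $[t,t+1]$. Then use $\|\Lambda^\alpha e^{-s\Lambda}\|\le Cs^{-\alpha}$. Finally, (3.5) gives $|Qp|_\alpha\le C\lambda_{M+1}^{\alpha-1}$ and $|\delta-\Pi\delta|\le2\ell(\lambda_{M+1}-\gamma)^{-1}|\delta|$. □

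For $w\in\mathcal W$ set $b(w)=Q\,\partial_pH_1(w)$. This is, up to sign, the forcing of the high modes of the state. The map $b$ is $\ell$-Lipschitz, and it is bounded by (2.1) and (4.2). We cancel this forcing with a rapidly decaying solution of the linearized system.

Put $\mu=\lambda_{M+1}-\Theta$ and $\mu_0=\lambda_M+\Theta$. Both $-\mu$ and $-\mu_0$ are at distance $\Theta$ from the spectrum of $\mathcal A$. They have the same lower projection $(y,p)\mapsto(Qy,0)$ and the same operator $\mathcal K:=\mathcal K_{-\mu}=\mathcal K_{-\mu_0}$. For $\Theta\ge4\ell$, the equation

$$\sigma_w=e^{t\mathcal A}(b(w),0)+\mathcal K\big[JS(w(\cdot))\sigma_w\big]\tag{4.3}$$

has a unique solution with finite norm $\|\cdot\|_{-\mu}$. It satisfies

$$\sigma_w'=\mathcal A\sigma_w+JS(w(t))\sigma_w,\qquad|\sigma_w(t)|\le Ce^{-\mu t}.\tag{4.4}$$

Write $\sigma_w(0)=(b(w),0)+\hat\sigma(w)$. The first component of $\hat\sigma(w)$ lies in $X_M$.

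**Lemma 4.2.** *For $w,\bar w\in\mathcal W$,*

$$|\hat\sigma(w)|=o(1),\qquad|\hat\sigma(\bar w)-\hat\sigma(w)|\le o(1)|\delta|,\qquad|\langle J\sigma_w(0),\delta\rangle|\le o(1)|\delta|^2.$$

*Proof.* By (3.1), $|\hat\sigma(w)|\le C/\Theta$. Next,

$$\sigma_{\bar w}-\sigma_w=e^{t\mathcal A}(b(\bar w)-b(w),0)+\mathcal K\big[JS(w(\cdot))(\sigma_{\bar w}-\sigma_w)\big]+\mathcal Kf,$$

where $f(t)=J[S(\bar w(t))-S(w(t))]\sigma_{\bar w}(t)$. By (2.9), (3.1), (4.1), and (4.4),

$$\|\mathcal Kf\|_{-\mu_0}\le C|\delta|\int_0^\infty(1+t^{-\alpha})e^{-(2\Theta-\gamma)t}dt=o(1)|\delta|.$$

Hence $\|\sigma_{\bar w}-\sigma_w\|_{-\mu_0}\le C|\delta|$. Evaluating the two integral terms at $t=0$ gives the second estimate.

For the third, write $\delta'(t)=\mathcal A\delta(t)+JS(w(t))\delta(t)+Jr(t)$. By (2.9), $|r(t)|\le C|\delta(t)|_\alpha|\delta(t)|$. Since $S$ is symmetric, (2.6) and (4.4) give

$$\frac d{dt}\langle J\sigma_w(t),\delta(t)\rangle=\langle\sigma_w(t),r(t)\rangle.$$

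For large $M$ the pairing tends to zero as $t\to\infty$. Therefore

$$|\langle J\sigma_w(0),\delta\rangle|\le C|\delta|^2\int_0^\infty(1+t^{-\alpha})e^{-(\mu-2\gamma)t}dt=o(1)|\delta|^2.\qquad□$$

We recall the $C^{1,1}$ extension theorem in Hilbert spaces [18], [1]. Let $E_0$ and $E_1$ be a scalar and a vector function on a subset of a Hilbert space. Suppose that on this subset

$$|E_0(\bar z)-E_0(z)-\langle E_1(z),\bar z-z\rangle|\le\eta|\bar z-z|^2,\qquad|E_1(\bar z)-E_1(z)|\le\eta|\bar z-z|.\tag{4.5}$$

Then $E_0$ has a $C^1$ extension to the whole space whose gradient extends $E_1$ and is $C_*\eta$-Lipschitz. Here $C_*$ is an absolute constant.

**Proposition 4.3.** *Assume (G) and (D), and let $0<\varepsilon\le\frac14$. There exist $M>N$ and $\mathcal E\in C^1(X\times X_M)$ with*

$$\sup|\mathcal E|+\sup|\nabla\mathcal E|+\operatorname{Lip}(\nabla\mathcal E)\le\varepsilon,\tag{4.6}$$

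*such that $H_2=(H_1+\mathcal E)\circ\Pi$ has the following properties.*

(i) *$H_2=H_1$ on $\mathcal W$.*

(ii) *$\Phi_2=J\nabla H_2$ is $\ell$-Lipschitz, and the graph associated with it by Proposition 3.1 is again $\mathcal W$.*

*Proof. Step 1: extension.* By (4.2), $|\delta|\le2|\Pi\delta|$ for large $M$. We may therefore define on $\Pi\mathcal W$

$$E_0(\Pi w)=H_1(w)-H_1(\Pi w),\qquad E_1(\Pi w)=\nabla H_1(w)-J\sigma_w(0)-\Pi\nabla H_1(\Pi w).$$

By the choice of $b$, the vector $\nabla H_1(w)-J\sigma_w(0)$ lies in $\Pi\mathbb X$. Since $\Pi J(b,0)=0$, we also have

$$E_1(\Pi w)=\Pi\big[\nabla H_1(w)-\nabla H_1(\Pi w)-J\hat\sigma(w)\big].$$

Moreover, $|E_0|\le\frac12|Qp|^2+a|Qp|$. So $|E_0|+|E_1|=o(1)$.

For $0\le s\le1$ put $w^s=w+s\delta$. By (2.9) and (4.2), $\|S(w^s)-S(\Pi w^s)\|=o(1)$. Taylor's formula gives

$$\begin{aligned}&E_0(\Pi\bar w)-E_0(\Pi w)-\langle E_1(\Pi w),\Pi\delta\rangle\\&\quad=\int_0^1(1-s)\big[\langle S(w^s)\delta,\delta\rangle-\langle S(\Pi w^s)\Pi\delta,\Pi\delta\rangle\big]ds+\langle J\sigma_w(0),\delta\rangle\end{aligned}$$

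and

$$E_1(\Pi\bar w)-E_1(\Pi w)=\Pi\int_0^1\big[S(w^s)\delta-S(\Pi w^s)\Pi\delta\big]ds-\Pi J[\hat\sigma(\bar w)-\hat\sigma(w)].$$

By (4.2) and Lemma 4.2, (4.5) holds with $\eta=o(1)$.

Set also $E_0=0$ and $E_1=0$ at all points of $X\times X_M$ at distance at least $1$ from $\Pi\mathcal W$. Since $|E_0|+|E_1|=o(1)$, (4.5) still holds with $\eta=o(1)$. Let $\mathcal E$ be the extension. Every point is within distance $1$ of the set where the data are prescribed. Hence (4.6) holds for a sufficiently large $M$, which we now fix.

Then $\Phi_2$ is $\ell$-Lipschitz, and by construction

$$H_2(w)=H_1(w),\qquad\Phi_2(w)=\Phi_1(w)+\sigma_w(0)\qquad\forall w\in\mathcal W.\tag{4.7}$$

*Step 2: invariance.* Let $\iota(z)=z+(0,\Psi(z))$ for $z\in X\times X_N$. On this space $\mathcal A$ generates a strongly continuous semigroup. For any initial value we can thus solve

$$z'=\mathcal Az+\Pi^-_\gamma\Phi_2(\iota(z)),\qquad t\ge0.$$

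We claim that $\tilde w=\iota(z)$ is an extremal of $H_2$.

Fix $t$, and put $w=\tilde w(t)\in\mathcal W$. For $\tau>0$, the slow function $w(\cdot)+\tau\sigma_w$ satisfies the extremal equation of $H_1$ up to the residual

$$r_\tau=\Phi_1(w(\cdot)+\tau\sigma_w)-\Phi_1(w(\cdot))-\tau JS(w(\cdot))\sigma_w.$$

As $\tau\to0$, $r_\tau/\tau$ tends to zero pointwise and is dominated by $2\ell|\sigma_w|$. So $\|\mathcal K_\gamma r_\tau\|_\gamma=o(\tau)$. By the contraction property, $w(\cdot)+\tau\sigma_w$ is within $o(\tau)$, in the norm $\|\cdot\|_\gamma$, of a slow extremal of $H_1$. Evaluating at time $\tau$, we get

$$\operatorname{dist}\big(w(\tau)+\tau\sigma_w(0),\mathcal W\big)=o(\tau).$$

On the other hand, the mild equations for $z$ and for $\Pi^-_\gamma w(\cdot)$, together with (4.7), give

$$z(t+\tau)=\Pi^-_\gamma\big(w(\tau)+\tau\sigma_w(0)\big)+o(\tau).$$

Since $\iota$ is Lipschitz, we conclude that

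$$\tilde w(t+\tau)=w(\tau)+\tau\sigma_w(0)+o(\tau).$$

By (4.7), the right derivative of each Fourier coefficient of $\tilde w$ is the corresponding coefficient of $\mathcal A\tilde w+\Phi_2(\tilde w)$. The latter is continuous in $t$, and the claim follows.

Finally, write $\tilde w=(\tilde y,\tilde p)$. Since $\Psi$ and $\partial_yH_2$ are bounded, $Q_N\tilde p$ is bounded and $P_N\tilde p=O(e^{\lambda_Nt})$. Then $\tilde y=O(e^{\lambda_Nt})$ as well, so $\tilde w$ is slow. Thus $\mathcal W$ is contained in the graph associated with $\Phi_2$. Both are graphs over $X\times X_N$, so they coincide. □

## 5. Reduction

With $M$ and $\mathcal E$ as in Proposition 4.3, define

$$\tilde H(y,p)=\tfrac12|P_Mp|^2-\langle F(y),P_Mp\rangle-g(y)+\mathcal E(y,P_Mp),\qquad\tilde T=T^{\tilde H}.\tag{5.1}$$

By Lemma 2.8 and (4.6), $\tilde H$ and $H_2$ are admissible with projection $P_M$ and constant $a$. The states that compete in $\tilde T_t\varphi(x)$ have the form

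$$y(s)=\xi(s)+e^{-s\Lambda}Q_Mx,\qquad\xi(s)\in X_M.\tag{5.2}$$

So, for each $x\in X$, $\tilde T_t\varphi(x)$ is the value of a problem of the calculus of variations in dimension $M$.

We can now prove the main result of the paper.

**Theorem 5.1.** *Assume (G) and (D), and let $0<\varepsilon\le\frac14$ and $\kappa>0$. There exist $M$ and $\mathcal E$ satisfying (4.6) with the following property. For every $K$ there are $C_K,t_K$ such that*

$$\|T_{t+s}\varphi-\tilde T_sT_t\varphi\|_\infty+\|\tilde T_{t+s}\varphi-T_s\tilde T_t\varphi\|_\infty\le C_Ke^{-\kappa t}\tag{5.3}$$

*for all $K$-Lipschitz $\varphi$, all $t\ge t_K$, and all $s\ge0$.*

*Proof.* Choose $N$ in (3.2) so that $\gamma\ge4\kappa$, and apply Proposition 4.3. Since $P_M\mathcal B\subset\mathcal B$, Lemmas 2.7(ii) and 2.8(ii) give $H_0\sim_\gamma H_1$ and $H_2\sim_\gamma\tilde H$. By Lemma 2.7(i), it remains to show that $H_1\sim_\gamma H_2$.

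We apply Lemma 2.5 to $H_1,H_2$, in either order. By Proposition 4.3(ii), inequality (3.4) holds for the extremals of both Hamiltonians, with the same function $d$. At the final time of an optimal extremal, $d\le K+\sup|\Psi|$. Hence

$$d(x,p_t(x))\le C_Ke^{-\gamma t}.$$

Consider an extremal of either Hamiltonian on $[0,\tau]$, $\tau\le1$, ending at $(x,p_t(x))$. Along it, $d\le2C_Ke^{-\gamma t}$ by (3.4). Also, $|p|$ is bounded in terms of $K$, by Lemma 2.3 and Gronwall's lemma.

Now $H_1-H_2$ vanishes on $\mathcal W$. By (2.1), it is Lipschitz in $p$ on bounded sets, uniformly in $y$. So Lemma 2.5 applies with $\beta(t)=C_K'e^{-\gamma t}$, which yields $H_1\sim_\gamma H_2$. □

For stationary solutions the error in (5.3) disappears.

**Theorem 5.2.** *Assume (G) and (D), and let $M,\mathcal E$ be as in Theorem 5.1. For every $c$, the map $V\mapsto U=V|_{X_M}$ is a bijection from the solutions of (1.3) onto the Lipschitz viscosity solutions of (1.4). Its inverse is*

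$$V(x)=\lim_{t\to\infty}\big[\tilde T_t(U\circ P_M)(x)-ct\big],\qquad x\in X,\tag{5.4}$$

*and the error at time $t$ is at most $Ce^{-\lambda_{M+1}t}|Q_Mx|$. In particular, the two equations have Lipschitz solutions for the same unique constant $c$.*

*Proof.* Take $\varphi=V$ in (5.3) and let $t\to\infty$. We see that a Lipschitz function satisfies $T_sV=V+cs$ for all $s$ if and only if it satisfies $\tilde T_sV=V+cs$ for all $s$.

By (5.2), $(\tilde T_t\varphi)|_{X_M}$ depends only on $\varphi|_{X_M}$. The induced semigroup $T^M$ is the dynamic programming semigroup of the Hamiltonian in (1.4). For Lipschitz data the controls may be restricted to a compact set. The classical verification and uniqueness results [2, Chap. III] then show that a Lipschitz function $U$ is a viscosity solution of (1.4) exactly when $T^M_tU=U+ct$ for all $t$. Thus restriction maps solutions to solutions.

Again by (5.2),

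$$|\varphi-\psi|\le C|Q_M\cdot|\quad\Longrightarrow\quad|\tilde T_t\varphi-\tilde T_t\psi|\le Ce^{-\lambda_{M+1}t}|Q_M\cdot|.\tag{5.5}$$

If $V$ is a solution with restriction $U$, take $\varphi=V$ and $\psi=U\circ P_M$. This proves (5.4), the error bound, and injectivity.

Conversely, let $U$ be a Lipschitz viscosity solution of (1.4), and put $V_s=\tilde T_s(U\circ P_M)-cs$. These functions equal $U$ on $X_M$, and they are uniformly Lipschitz by Lemma 2.3. So $|V_s-U\circ P_M|\le C|Q_M\cdot|$. By (5.5),

$$|V_{t+s}-V_t|\le Ce^{-\lambda_{M+1}t}|Q_M\cdot|.$$

Hence $V_t$ converges to a Lipschitz extension $V$ of $U$. By (5.5) we may pass to the limit in $\tilde T_sV_t=V_{t+s}+cs$, so $V$ is a solution. The last assertion follows from Proposition 2.4. □

We turn to the closed loop system.

**Theorem 5.3.** *Assume (G) and (D), and let $N,\Psi$ be as in §3.*

(i) *Let $(y,u)$ be calibrated on $[0,\infty)$ by a solution $V$. Then $u$ has a continuous representative, $-u(t)$ belongs to the superdifferential of $V$ at $y(t)$, and*

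$$Q_Nu(t)=-\Psi\big(y(t),-P_Nu(t)\big),\qquad t\ge0.\tag{5.6}$$

(ii) *The values $(y(t),u(t))$ of all optimal regimes lie on one Lipschitz graph over $X_N\times X_N$. The functions $(P_Ny,P_Nu)$ solve one autonomous Lipschitz differential equation in $\mathbb R^{2N}$. In particular, the states of the optimal regimes form a set of Hausdorff dimension at most $2N$.*

*Proof.* (i) The pair minimizes $T_tV(y(0))$ for every $t$. By Proposition 2.2, $(y,p)$ with $p=-u$ is an extremal of $H_0$. By Lemma 2.3, $p(t)\in\mathcal B$ for all $t$. So $(y,p)$ is a bounded extremal of $H_1$, and it lies on $\mathcal W$. This is (5.6).

Next, use (2.4) and (2.6) on $[0,1]$, with $\hat v=-e^{-s\Lambda}\xi$ and $\zeta=(1-s)e^{-s\Lambda}\xi$. We obtain

$$V(y(0)+\xi)\le V(y(0))+\langle p(0),\xi\rangle+C|\xi|^2.$$

The same argument applies at every time.

(ii) Let $(\delta y,\delta p)$ be the difference of the values of $(y,-u)$ at two points of optimal regimes. By (i),

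$$|Q_N\delta p|^2\le\tfrac14\big(|\delta y|^2+|P_N\delta p|^2\big).$$

The functions $t\mapsto(p(-t),y(-t))$ are bounded solutions of another system covered by Proposition 3.1. Therefore

$$|Q_N\delta y|^2\le\tfrac14\big(|\delta p|^2+|P_N\delta y|^2\big).$$

Adding, we find $|Q_N\delta y|^2+|Q_N\delta p|^2\le|P_N\delta y|^2+|P_N\delta p|^2$. Kirszbraun's theorem extends the resulting Lipschitz map to $X_N\times X_N$. Substituting it in the projection of (2.5), with $H=H_1$, gives the differential equation. □

## 6. Optimal regimes without spectral gaps

We show that (G) is necessary for Theorem 5.3(ii) to hold for all data in (D)(i). We do not prove that it is necessary for Theorems 5.1 and 5.2.

The construction moves a solution through the spectrum by periodic rotations, a device used in [16] and [7]. The additional point here is that the resulting trajectories are globally optimal.

**Theorem 6.1.** *Suppose that (G) fails. There exist $F$ and $g$ of class $C^\infty$, with bounded support and bounded derivatives of all orders, and pairs $(y_\omega,u_\omega)$, $\omega\in[0,1]^{\mathbb Z}$, with the following properties.*

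(i) *Each pair is an optimal regime, calibrated by every solution of (1.3).*

(ii) *The map $\omega\mapsto y_\omega(0)$ is a homeomorphism onto its image, and translation of time by $2$ corresponds to the shift on $[0,1]^{\mathbb Z}$.*

*Proof. Step 1: a periodic linear equation.* Relabel the eigenvectors $e_3,e_4,\dots$ as $h_j=e_{3+2j}$ for $j\ge0$ and $h_j=e_{2-2j}$ for $j<0$. Let $Z$ be their closed span. Let $\Lambda_-$ equal $\Lambda$ on the $h_j$ with $j<0$, and vanish on all other eigenvectors. Then

$$(\Lambda-2\Lambda_-)h_j=m_jh_j,\qquad m_j\to\pm\infty\ \text{ as }j\to\pm\infty.$$

Since (G) fails, $|m_{j+1}-m_j|\le D$ for some $D$ and all $j$.

Define $R_ih_i=h_{i+1}$, $R_ih_{i+1}=-h_i$, and $R_ih_j=0$ otherwise. Take $\beta\in C_c^\infty(0,1)$ with $\beta\ge0$ and integral $1$. Set

$$K(t)=\beta(t-j)\sum_{i\equiv j\ (\mathrm{mod}\ 2)}\kappa_iR_i,\qquad j\le t\le j+1,$$

where the numbers $\kappa_i$ will be chosen below. Consider

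$$z'=-(\Lambda-2\Lambda_-)z+K(t)z.\tag{6.1}$$

On $[i,i+1]$, the polar angle of a solution in the plane of $h_i,h_{i+1}$ satisfies

$$\vartheta'=\kappa_i\beta(t-i)+(m_i-m_{i+1})\sin\vartheta\cos\vartheta.$$

By the intermediate value theorem, we can choose $\kappa_i\in[0,D+\pi/2]$ so that $\vartheta(i)=0$ implies $\vartheta(i+1)=\pi/2$.

With this choice, $K(t)$ is bounded, skew-adjoint, smooth in $t$, and $2$-periodic. The commutator $[\Lambda_-,K(t)]$ is also bounded and smooth, because consecutive diagonal entries of $\Lambda_-$ differ by at most $D$.

Equation (6.1) has a solution $z$ on $\mathbb R$ such that $z(j)$ is a positive multiple of $h_j$. On $[j,j+1]$ it lies in the plane of $h_j,h_{j+1}$, and $(\log|z|)'=-m_j+O(D)$. Hence $|\Lambda z(t)|$ decays faster than any exponential as $t\to\pm\infty$. For $\omega\in[0,1]^{\mathbb Z}$, set

$$z_\omega(t)=\sum_{n\in\mathbb Z}\omega_nz(t-2n).$$

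These functions solve (6.1) and are uniformly bounded in $D(\Lambda)$. They depend continuously on $\omega$ in $D(\Lambda)$, locally uniformly in $t$. The map $\omega\mapsto z_\omega(0)$ is injective, and translation by $2$ shifts $\omega$.

*Step 2: the data.* Identify $X_2$ with $\mathbb C$, and write $y=(\xi,z)\in X_2\oplus Z$. Put $y_\omega(t)=(e^{\mathrm i\pi t},z_\omega(t))$. Let $\chi(y)$ be a smooth compactly supported function of $(\xi,|z|^2)$ that vanishes near $\xi=0$ and equals $1$ along all the $y_\omega$. With $\hat K(\xi)=K(\arg\xi/\pi)$, define

$$F(y)=\chi(y)\big(\Lambda\xi+\mathrm i\pi\xi,\ \hat K(\xi)z\big),\qquad g(y)=\chi(y)\big\langle[\Lambda_-,\hat K(\xi)]z,z\big\rangle.$$

These functions have the required regularity. The state $y_\omega$ solves the state equation with $u_\omega=2\Lambda_-y_\omega$, and (ii) holds by Step 1.

*Step 3: optimality.* Since $K$ is skew-adjoint, $g(y)=2\langle F(y),\Lambda_-y\rangle$ on $D(\Lambda)$. Every solution of (1.2) with $x\in D(\Lambda^{1/2})$ therefore satisfies

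$$g(y)+\tfrac12|u|^2=\tfrac12|u-2\Lambda_-y|^2+\frac d{dt}\langle\Lambda_-y,y\rangle.\tag{6.2}$$

Let $V$ be a solution of (1.3), which exists by Proposition 2.4. By (6.2), $T_t0(0)\ge0$, so $c\ge0$.

If $\omega$ is periodic, then $(y_\omega,u_\omega)$ is a closed trajectory of total cost zero. This gives $c\le0$, and so $c=0$. Around such a trajectory, the inequalities

$$V(y_\omega(s))-V(y_\omega(t))\le\int_s^t\big[g(y_\omega)+\tfrac12|u_\omega|^2\big]$$

add up to an equality. Hence each of them is an equality. Periodic sequences are dense in $[0,1]^{\mathbb Z}$, so by continuity every pair is calibrated. □

*Remark 6.2.* The theorem applies to the Dirichlet Laplacian on $(0,\pi)^3$, since every positive integer congruent to $3$ modulo $8$ is a sum of three odd squares. The data constructed above are nonlocal. We do not know whether the same phenomenon occurs for data of type (D)(ii).

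## 7. Application to semilinear parabolic state equations

Consider the system

$$y_t=-\Lambda y+f(\omega,y)+u,\qquad y(t,\omega)\in\mathbb R^m,$$

with running cost $\int_\Omega[k(\omega,y)+\frac12|u|^2]\,d\omega$, where $f$ and $k$ are as in (D)(ii). No gradient structure is required. Theorems 5.1–5.3 apply in each of the following cases.

(a) $\Lambda$ is the Dirichlet operator $-\Delta$ on an interval.

(b) $\Lambda$ is the Dirichlet operator $-\Delta$ on a square. Here (G) holds because sums of two squares have density zero.

(c) $\Lambda=1-\Delta$ on the sphere $S^2$ or $S^3$.

(d) $\Lambda=1+(1+\Delta)^2$, with $y=\Delta y=0$ on the boundary, on any smooth bounded domain in $\mathbb R^n$, $n\le3$. Here Weyl's law gives $\lambda_j/j\to\infty$, which implies (G).

The Sobolev embedding required in (D)(ii) holds with $\alpha=7/8$ in all four cases.

As in the theory of inertial manifolds, the global bounds in (D) can be met by truncation when an a priori estimate is available. We carry this out for a one-dimensional version, with quadratic cost, of the example in [3, §6]. Let $X=L^2(0,\pi)$, and let $f\in C^3(\mathbb R)$ satisfy

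$$f(0)=0,\qquad sf(s)\le bs^2\quad\forall s\in\mathbb R,\tag{7.1}$$

for some $b\ge0$. This includes $f(s)=\lambda s-s^3$ for every $\lambda$. For $x\in L^\infty(0,\pi)$, let $V_\infty(x)$ be the infimum of $\frac12\int_0^\infty(|y|^2+|u|^2)\,dt$ subject to

$$y_t=y_{\omega\omega}+f(y)+u,\qquad y(t,0)=y(t,\pi)=0,\qquad y(0,\cdot)=x.$$

**Theorem 7.1.** *Assume (7.1), and let $r>0$ and $0<\varepsilon\le\frac14$. There exist data $(f_R,k_R)$ of type (D)(ii), equal to $(f(s),s^2/2)$ for $|s|\le r$, an integer $M$, and a corrector $\mathcal E$ satisfying (4.6), with the following property. For $|x|_{L^\infty}\le r$, the value $V_\infty(x)$ is given by (5.4), where $c=0$ and $U$ is a Lipschitz viscosity solution of (1.4) for these data. In particular, on $\{\xi\in X_M;\ |\xi|_{L^\infty}<r\}$, the restriction of $V_\infty$ is a viscosity solution of*

$$\tfrac12|DU|^2-\langle\xi_{\omega\omega}+f(\xi),DU\rangle-\tfrac12|\xi|^2+\mathcal E(\xi,DU)=0.$$

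*Proof.* For $R\ge\max\{r,1\}$, multiply $f$ by a compactly supported cutoff with values in $[0,1]$, equal to $1$ on $[-R,R]$, and call the result $f_R$. Let $k_R$ be smooth, even, and convex, equal to $s^2/2$ on $[-R,R]$ and affine for large $s$. Then $f_R$ satisfies (7.1), and $k_R(s)\ge|s|-\frac12$.

Let $|x|_{L^\infty}\le r$. The pair $y=e^{-t\Lambda}x$, $u=-f(y)$ has the same cost in the original and truncated problems, and this cost is at most $C(r)$.

Consider any pair, in either problem, with cost at most $C(r)+1$. By (7.1) and comparison, we have pointwise

$$|y(t)|\le e^{(t-s)(b-\Lambda)}|y(s)|+\int_s^te^{(t-\tau)(b-\Lambda)}|u(\tau)|\,d\tau.$$

For $t\le2$ take $s=0$. For $t>2$, the cost bound provides $s\in[t-2,t-1]$ at which $|y(s)|_{L^1}$ is bounded independently of $R$. The norms of $e^{-t\Lambda}$ from $L^1$ and from $L^2$ to $L^\infty$ are $O(t^{-1/2})$ and $O(t^{-1/4})$, respectively. Hence $|y(t)|_{L^\infty}\le R_0$, with $R_0$ independent of $R$. For $R\ge R_0$, the two problems therefore have the same value at $x$.

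The truncated problem has finite value $V^R_\infty$ on all of $X$, by the same choice $u=-f_R(e^{-t\Lambda}x)$. Weak compactness of the finite horizon optimal controls gives $V^R_\infty=\lim_{t\to\infty}T_t0$, as in [3, Prop. 4.1]. So $V_\infty^R$ is Lipschitz by Lemma 2.3. By dynamic programming, it solves (1.3) with $c=0$. The conclusion follows from Theorem 5.2. □
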